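# Nested Subspaces in Privacy-preserving PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—The principal subspaces of a data matrix form an increasing chain. The privacy-preserving PCA algorithm analyzed in [1] replaces each of them by a sample from a matrix Bingham distribution, and we ask whether these samples can still be nested. They can, even when they come from different data sets. The rank-$k$ output on $X$ can be coupled to lie inside the rank-$l$ output on $\widetilde X$, whatever records are appended to both, if and only if the spectrum of $XX'-\widetilde X\widetilde X'$ has width at most $4(l-k)/\epsilon$. As a consequence, the Rényi privacy loss of a group of individuals is controlled by a spectral norm alone, uniformly in the dimension, the rank and the size of the group. For a single data set we construct the chain explicitly, and show that it is the exact stationary law of a continuous-time noisy power method. The main tool is a necessary and sufficient criterion for monotone coupling on Grassmann manifolds.**

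## I. Introduction

Principal Component Analysis (PCA) is usually thought of as producing one ordered basis rather than one subspace for each target dimension. The two views agree because the top-$k$ subspace lies inside the top-$(k+1)$ subspace. When the data describe individuals, the subspaces have to be randomized, and this agreement is no longer automatic. The $\epsilon$-differentially private algorithm of Chaudhuri, Sarwate and Sinha [2] applies the exponential mechanism [3] and returns a sample from a matrix Bingham distribution. Wei et al. [1] studied its utility for an arbitrary number $k$ of components. Each $k$ has its own distribution, and discarding a direction of the rank-$(k+1)$ output at random does not give the rank-$k$ output.

The analyses of this algorithm that we know of treat one rank at a time. Yun and Dudeja [4] obtained its exact asymptotic utility and privacy loss for fixed $k$, under a spectral gap assumption, when one record is added or removed. For general $k$ and for groups of records, the standard privacy guarantee depends on the range of the score function [5], which can grow linearly with $k$. Deflation methods [6], [7] do return nested subspaces, but these have different distributions.

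Nested couplings are classical for random subsets, through the results of Efron [8] and Holley [9]. For random subspaces, Kassel and Lévy [10, Prop. 4.15] constructed them for determinantal measures by reduction to subsets. That class does not cover the Bingham family.

In this paper we determine when Bingham subspaces can be nested. We first prove an analogue of Holley's criterion for smooth densities on Grassmann manifolds, together with its converse. We then construct the chain for a single data set, and identify it with the stationary flag of a noisy power method in the spirit of [11], [12]. This solves an anisotropic product of random matrices in every dimension, whereas solvable models typically assume rotational invariance [13] or $d=2$ [14]. Finally, we derive the exact nesting threshold for two data sets and a dimension-free bound on group privacy.

As in [9], the criterion is proved by running two Markov processes together. The key idea here is that correlating the noise entering and leaving the extra $l-k$ directions produces a drift, which can cancel the difference between the two data sets. Correlated noise was used to control stochastic areas in [15].

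## II. Privacy-preserving PCA

A data set is a matrix $X\in\mathbb R^{d\times n}$ whose columns have norm at most one. A prime denotes transposition, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the positive semidefinite order. For a symmetric matrix $H$, let

$$\operatorname{osc}(H)=\lambda_{\max}(H)-\lambda_{\min}(H).$$

We identify a $k$-dimensional subspace of $\mathbb R^d$ with the orthogonal projection $P$ onto it, and write $\mathcal G_k$ for the Grassmann manifold of these projections. For a smooth function $f$ on $\mathcal G_k$, let $\mu_k[f]$ be the probability measure with density proportional to $e^f$ relative to the uniform measure. For symmetric $B$, the matrix Bingham distribution is

$$\mathrm{Bing}_k(B)=\mu_k[\ell_B],\qquad \ell_B(P)=\operatorname{tr}(BP). \tag{1}$$

Its normalization constant is ${}_1F_1(k/2,d/2,B)$. The algorithm in [1], [2] returns a uniformly random orthonormal basis of a subspace with law

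$$\mathcal M_k(X)=\mathrm{Bing}_k\!\left(\tfrac{\epsilon}{2}XX'\right). \tag{2}$$

The choice of basis carries no information about the data, so we work with the subspace. Adding a multiple of the identity to $B$ does not change (1). Hence every Bingham distribution is of the form (2).

For laws $\mu$ on $\mathcal G_k$ and $\nu$ on $\mathcal G_l$, we say that $\mu$ is *nested in* $\nu$, and write $\mu\sqsubseteq\nu$, if there is a random pair $(P,Q)$ with

$$P\sim\mu,\qquad Q\sim\nu,\qquad \operatorname{ran}P\subset\operatorname{ran}Q\quad\text{almost surely}. \tag{3}$$

Our question is whether $\mathcal M_k(X)\sqsubseteq\mathcal M_{k+1}(X)$ and, more generally, how many extra components are needed for $\mathcal M_k(X)\sqsubseteq\mathcal M_l(\widetilde X)$. The answer will be expressed through

$$\Delta=\operatorname{osc}\big(XX'-\widetilde X\widetilde X'\big). \tag{4}$$

To measure privacy loss we use the Rényi divergence [16] of order $\alpha>1$,

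$$D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int\left(\frac{\mathrm d\mu}{\mathrm d\nu}\right)^{\alpha}\mathrm d\nu .$$

## III. Nesting Analysis via Diffusions on the Orthogonal Group

This section contains the results and their proofs. We begin with the general criterion, continue with the explicit chain, and end with the consequences for private PCA. All statements hold in every dimension, and the approximations in [1] are not used.

### A. An Exact Criterion

Let $U=(u_1,\dots,u_d)\in O(d)$. For $a<b$, put $\Omega_{ab}=e_be_a'-e_ae_b'$ and

$$\partial_{ab}\Phi(U)=\frac{\mathrm d}{\mathrm dt}\Phi\big(Ue^{t\Omega_{ab}}\big)\Big|_{t=0}.$$

Thus $\partial_{ab}u_a=u_b$ and $\partial_{ab}u_b=-u_a$, while the other columns do not move.

Fix $1\le k<l\le d-1$ and let $r=l-k$. In this subsection the indices $i,m,j$ always range over

$$1\le i\le k<m\le l<j\le d.$$

Functions on $\mathcal G_k$ and $\mathcal G_l$ are regarded as functions on $O(d)$ through $P=\sum_{a\le k}u_au_a'$ and $Q=\sum_{a\le l}u_au_a'$.

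**Proposition 1.** *Let $f$ and $g$ be smooth functions on $\mathcal G_k$ and $\mathcal G_l$. Let $C(U)$ be the $k\times(d-l)$ matrix with entries $C_{ij}=\partial_{ij}(f-g)$. The following are equivalent.*

*(a) $\|C(U)\|\le 2(l-k)$ for every $U\in O(d)$.*

*(b) $\mu_k[f+\ell_B]\sqsubseteq\mu_l[g+\ell_B]$ for every symmetric $B$.*

*(c) For every symmetric $B$, the means of the two laws in (b) satisfy $\mathbb EP\preceq\mathbb EQ$.*

*Proof.* Clearly (b) implies (c).

*Proof that (a) implies (b).* We have

$$\partial_{ij}\ell_B(P)=\partial_{ij}\ell_B(Q)=2u_i'Bu_j. \tag{5}$$

So $C$ is unchanged when $\ell_B$ is added to both $f$ and $g$, and it suffices to treat $B=0$.

The curves $t\mapsto P(Ue^{t\Omega_{ab}})$, $a\le k<b$, are geodesics of $\mathcal G_k$ whose initial velocities form an orthonormal basis. Therefore

$$L_f=\sum_{a\le k<b}\big(\partial_{ab}^2+(\partial_{ab}f)\,\partial_{ab}\big) \tag{6}$$

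acts on functions of $P$ as the Laplacian plus the drift $\nabla f$. It is elliptic and symmetric in $L^2(\mu_k[f])$. Since $\mathcal G_k$ is compact and connected, every smooth function with zero mean under $\mu_k[f]$ equals $L_f\varphi$ for some smooth $\varphi$. Define $L_g$ on $\mathcal G_l$ in the same way.

The identity $[\Omega_{mj},\Omega_{im}]=\Omega_{ij}$ gives $\partial_{mj}\partial_{im}-\partial_{im}\partial_{mj}=\partial_{ij}$. A function $\varphi(P)$ is annihilated by $\partial_{mj}$, and a function $\psi(Q)$ is annihilated by $\partial_{im}$. Hence the second-order operator $T_{imj}=\partial_{im}\partial_{mj}+\partial_{mj}\partial_{im}$ acts on them as two opposite drifts:

$$T_{imj}\varphi=\partial_{ij}\varphi,\qquad T_{imj}\psi=-\partial_{ij}\psi. \tag{7}$$

Define an operator on $O(d)$ by

$$\begin{aligned}\mathcal L={}&\sum_{i,m}\big(\partial_{im}^2+(\partial_{im}f)\,\partial_{im}\big)+\sum_{m,j}\big(\partial_{mj}^2+(\partial_{mj}g)\,\partial_{mj}\big)\\&+\sum_{i,j}\Big(\partial_{ij}^2+\tfrac12(\partial_{ij}f+\partial_{ij}g)\,\partial_{ij}\Big)+\frac1{2r}\sum_{i,m,j}C_{ij}T_{imj}.\end{aligned} \tag{8}$$

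The index $m$ takes $r$ values. By (7), the last sum adds $C_{ij}/2$ to the coefficient of $\partial_{ij}\varphi$ and subtracts $C_{ij}/2$ from that of $\partial_{ij}\psi$. It follows that

$$\mathcal L\varphi=L_f\varphi,\qquad \mathcal L\psi=L_g\psi. \tag{9}$$

The coefficient matrix of the second-order part of $\mathcal L$ is block diagonal. It has an identity block for the fields $\partial_{ij}$ and, for each $m$, the block

$$\begin{pmatrix}I_k&C/2r\\C'/2r&I_{d-l}\end{pmatrix}$$

for the fields $\partial_{im},\partial_{mj}$. By (a), these blocks are positive semidefinite. At a maximum point of a smooth function $\Phi$, the first derivatives vanish and $(\sum c_{ab}\partial_{ab})^2\Phi\le0$ for all constants $c_{ab}$. With its coefficients frozen at that point, the second-order part of $\mathcal L$ is a sum of such squares. Thus $\mathcal L\Phi\le0$ there.

The linear space $\{\mathcal L\Phi:\Phi\in C^\infty(O(d))\}$ is therefore disjoint from the open convex cone of strictly positive continuous functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $O(d)$ such that $\int\mathcal L\Phi\,\mathrm d\nu=0$ for all smooth $\Phi$.

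By (9), the law of $P$ under $\nu$ annihilates every $L_f\varphi$, that is, every smooth function with zero mean under $\mu_k[f]$. This law is therefore $\mu_k[f]$. Likewise $Q$ has law $\mu_l[g]$. The ranges of $P$ and $Q$ are nested by construction.

*Proof that (c) implies (a).* Suppose that $\|C(U)\|>2r$ for some $U$. Rotating the first $k$ columns of $U$ among themselves, and likewise the last $d-l$, multiplies $C$ on the two sides by arbitrary orthogonal matrices. So we may assume $C_{1d}>2r$. Choose coordinates in which $U=I$, and take $B=t\Theta$ with $t\to\infty$, where

$$\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d),\qquad \theta_i=1,\quad\theta_m=0,\quad\theta_j=-1.$$

The function $\operatorname{tr}(\Theta P)$ has a unique maximizer on $\mathcal G_k$. Parametrize a neighborhood of it by the spans of the vectors $e_a+\sum_{b>k}y_{ab}e_b$, $a\le k$, where $Y=(y_{ab})$ and $\|Y\|\le1$. The mass outside this neighborhood is exponentially small in $t$. Inside it,

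$$P=\begin{pmatrix}I-YY'&Y\\Y'&Y'Y\end{pmatrix}+O(\|Y\|^3),$$

$$\operatorname{tr}(\Theta P)=k-\sum_{a\le k<b}(\theta_a-\theta_b)y_{ab}^2+O(\|Y\|^4).$$

Both $\operatorname{tr}(\Theta P)$ and the uniform measure are exactly invariant under $Y\mapsto-Y$. The factor $e^f$ is proportional to $1+\sum(\partial_{ab}f)y_{ab}+O(\|Y\|^2)$, with the derivatives taken at $U=I$. Laplace's method gives, up to errors $o(1/t)$,

$$\mathbb E\,y_{ab}^2=\frac1{2t(\theta_a-\theta_b)},\qquad \mathbb E\,y_{ab}=\frac{\partial_{ab}f}{2t(\theta_a-\theta_b)}.$$

The same computation applies to $g$ on $\mathcal G_l$. To the same accuracy we obtain

$$\begin{aligned}\mathbb EP_{11}&=1-\frac r{2t}-\frac{d-l}{4t},&\mathbb EP_{dd}&=\frac k{4t},&\mathbb EP_{1d}&=\frac{\partial_{1d}f}{4t},\\ \mathbb EQ_{11}&=1-\frac{d-l}{4t},&\mathbb EQ_{dd}&=\frac k{4t}+\frac r{2t},&\mathbb EQ_{1d}&=\frac{\partial_{1d}g}{4t}.\end{aligned}$$

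Consequently,

$$(e_1+e_d)'(\mathbb EQ-\mathbb EP)(e_1+e_d)=\frac{2r-C_{1d}}{2t}+o(1/t). \tag{10}$$

This is negative for large $t$, so (c) fails. ∎

Condition (a) involves only the rotations that move both subspaces. It requires no convexity of $f$ or $g$, and the threshold does not depend on $d$.

### B. Constructing the Chain for a Single Data Set

Taking $f=g=0$ in Proposition 1 shows that $\mathrm{Bing}_k(B)\sqsubseteq\mathrm{Bing}_l(B)$. In this case there is also a direct construction, which needs no knowledge of $B$.

**Lemma 1.** *Let $k<l$, and let $P\sim\mathrm{Bing}_k(B)$ and $Q\sim\mathrm{Bing}_l(B)$ be independent. Then $\operatorname{ran}(QP)$ has law $\mathrm{Bing}_k(B)$.*

*Proof.* Let $V$ and $W$ be the ranges of $P$ and $Q$. Almost surely $V\cap W^\perp=\{0\}$. On this event define

$$\Psi(V,W)=\big(QV,\;V\oplus(W\cap V^\perp)\big).$$

The singular value decomposition gives orthonormal bases $v_1,\dots,v_k$ of $V$ and $w_1,\dots,w_l$ of $W$ with $v_a'w_b=c_a\delta_{ab}$ and $c_a>0$. The map $\Psi$ exchanges $v_a$ with $w_a$ for every $a\le k$. It therefore preserves $P+Q$, and with it the joint density, which is proportional to $e^{\operatorname{tr}B(P+Q)}$.

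The exchange also preserves the Gram matrix of the $k+l$ vectors. So for each pair $z=(V,W)$ there is $O_z\in O(d)$ with $\Psi(z)=O_zz$. Since $\Psi$ commutes with rotations, $\Psi(Oz)=OO_zz$ has the same law as $Oz$ when $O$ is Haar distributed. Thus $\Psi$ preserves the uniform measure on pairs, and hence the law of $(V,W)$. Its first component is $\operatorname{ran}(QP)$. ∎

The map $\Psi$ is a degenerate case of the Yang–Baxter maps that describe collisions of matrix solitons [17].

Now draw $P_k\sim\mathrm{Bing}_k(B)$ independently for $k=1,\dots,d-1$, and set

$$F_k=\operatorname{ran}(P_{d-1}P_{d-2}\cdots P_k). \tag{11}$$

Then $F_1\subset\cdots\subset F_{d-1}$, and repeated use of Lemma 1 gives $F_k\sim\mathrm{Bing}_k(B)$. The same works for any subset of the ranks. Independent outputs of the algorithm can thus be made consistent by post-processing, with no change in the distribution of any one of them.

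The flag (11) has a second description. Let $\Xi_t$ be a $d\times d$ matrix of independent standard Brownian motions, and put

$$N_t=(\Xi_t+\Xi_t')/\sqrt2,\qquad M_t=tB+N_t.$$

Let $G_t$ solve the Stratonovich equation

$$\mathrm dG_t=(\circ\,\mathrm dM_t)\,G_t,\qquad G_0=I. \tag{12}$$

This is a continuous-time power method in which fresh symmetric Gaussian noise is added to $B$ at every instant.

**Proposition 2.** *The law of $\mathcal F=(F_1,\dots,F_{d-1})$ is the unique stationary law for the action of (12) on complete flags. The image under $G_t$ of any initial flag converges to it in distribution.*

We first compute the generator. Write $G_tU_0=U_tR_t$, with $U_t$ orthogonal and $R_t$ upper triangular with positive diagonal. Then $U'\circ\mathrm dU+(\circ\,\mathrm dR)R^{-1}=U'(\circ\,\mathrm dM)U$. Its strictly lower triangular part and its diagonal give

$$\mathrm dU=\sum_{a<b}U\Omega_{ab}\circ\mathrm d\xi_{ab},\qquad \mathrm d\xi_{ab}=u_b'(\circ\,\mathrm dM)u_a, \tag{13}$$

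$$\mathrm d\log R_{aa}=u_a'(\circ\,\mathrm dM)u_a. \tag{14}$$

In the Itô integral $\int U'(\mathrm dN)U$, entries with different unordered index pairs are independent Brownian motions, and those off the diagonal are standard. The Itô correction to $\xi_{ab}$ involves only covariations between the entries $\{a,c\}$ and $\{b,c\}$, so it vanishes. Hence $U_t$ has generator

$$\frac12\sum_{a<b}\big(\partial_{ab}^2+2(u_a'Bu_b)\,\partial_{ab}\big). \tag{15}$$

On functions of the span of the first $l$ columns, (15) is $\frac12L_g$ with $g=\ell_B$. That span is therefore a diffusion which is reversible with respect to $\mathrm{Bing}_l(B)$.

The next lemma is a matrix version of Burke's output theorem. The time reversal argument follows the Brownian queue of [18]. Its use in cascade follows the multi-line construction of Ferrari and Martin [19].

**Lemma 2.** *Let $Q_0\sim\mathrm{Bing}_l(B)$ be independent of $M$, and let $Q_t$ be the projection onto $\operatorname{ran}(G_tQ_0)$. Put $\widehat M_t=M_t-2(Q_t-Q_0)$, and let $\widehat G$ solve (12) with $\widehat M$ in place of $M$. For every $T>0$,*

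$$\big(Q_T,\widehat M|_{[0,T]}\big)\overset{d}{=}\big(Q_0,M|_{[0,T]}\big),\qquad G_TQ_0=Q_T\widehat G_T. \tag{16}$$

*Proof.* Write $Q^\perp=I-Q$ and $\Pi_Q(S)=QSQ^\perp+Q^\perp SQ$. By (13),

$$\mathrm dQ=\Pi_Q(\circ\,\mathrm dM)=\Pi_Q(\mathrm dN)+b(Q)\,\mathrm dt$$

for a smooth function $b$. The process $K_t=M_t-(Q_t-Q_0)$ then satisfies

$$\mathrm dK=(\mathrm{id}-\Pi_Q)(\mathrm dN)+(B-b(Q))\,\mathrm dt.$$

For the Frobenius inner product on symmetric matrices, $\Pi_Q$ is an orthogonal projection and $N$ is isotropic. Take an independent copy $N^*$ of $N$, and define

$$\mathrm dN^{1}=\Pi_Q\,\mathrm dN+(\mathrm{id}-\Pi_Q)\,\mathrm dN^*,\qquad \mathrm dN^{2}=(\mathrm{id}-\Pi_Q)\,\mathrm dN+\Pi_Q\,\mathrm dN^*.$$

By Lévy's characterization, $N^1$ and $N^2$ are independent copies of $N$, independent of $Q_0$. The path $Q$ is a strong solution driven by $N^1$, and the noise in $K$ is $(\mathrm{id}-\Pi_Q)\,\mathrm dN^2$. So, conditionally on the whole path $Q$, the process $K$ has independent Gaussian increments. Their mean and covariance rates at time $s$ depend only on $Q_s$.

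Since $Q$ is stationary and reversible, it follows that

$$(Q_{T-s},\,K_T-K_{T-s})_{s\le T}\overset d=(Q_s,K_s)_{s\le T}.$$

On the right, $M_s=K_s+Q_s-Q_0$. The same expression evaluated on the left is $\widehat M_T-\widehat M_{T-s}$. Reversing the increments of $M$ preserves its law, which proves the first claim.

For the second claim, all differentials are in the Stratonovich sense. We have

$$\mathrm dQ+Q\,\mathrm d\widehat M=\Pi_Q(\mathrm dM)+Q\,\mathrm dM-2Q(\mathrm dM)Q^\perp=(\mathrm dM)\,Q.$$

Hence $\mathrm d(Q\widehat G)=(\mathrm dM)\,Q\widehat G$. The processes $Q_t\widehat G_t$ and $G_tQ_0$ solve the same linear equation with the same initial value, so they agree. ∎

*Proof of Proposition 2.* The generator (15) is elliptic, and the flag manifold is compact and connected. So there is exactly one stationary law, and the process converges to it from any initial flag.

Take $P_1,\dots,P_{d-1},M$ independent and fix $T$. Apply Lemma 2 to $(P_{d-1},M)$ and call the resulting pair $(\widehat P_{d-1},M^{(d-1)})$. Apply it next to $(P_{d-2},M^{(d-1)})$, and continue down to $P_1$. Each step preserves the product law of the $d-1$ projections and the driving path. Thus $(\widehat P_k)_k$ has the same law as $(P_k)_k$. Moreover, (16) gives

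$$G_TP_{d-1}\cdots P_k=\widehat P_{d-1}\cdots\widehat P_k\,G_T^{(k)},$$

where $G^{(k)}$ solves (12) driven by $M^{(k)}$ and is invertible. Taking ranges shows that $G_T\mathcal F$ is the flag (11) built from $(\widehat P_k)_k$. It has the same law as $\mathcal F$. ∎

The mean of the utility studied in [1] determines the growth rates of (12). Let $m_0=0$, $m_d=\operatorname{tr}B$, and

$$m_k=\mathbb E\operatorname{tr}(BP_k)=\frac{\mathrm d}{\mathrm ds}\log{}_1F_1\!\left(\frac k2,\frac d2,sB\right)\Big|_{s=1}.$$

**Corollary 1.** *The singular values $s_1\ge\dots\ge s_d$ of $G_t$ satisfy*

$$\lim_{t\to\infty}t^{-1}\,\mathbb E\log s_k=m_k-m_{k-1}+d+1-2k. \tag{17}$$

*Moreover, $m_k$ is concave in $k$.*

*Proof.* Start from a stationary flag independent of $G$. By (13), the Itô correction in (14) is $((d-a)-(a-1))\,\mathrm dt$. Hence

$$\mathbb E\log\prod_{a\le k}R_{aa}=t\big(m_k+k(d-k)\big).$$

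Let $V_0$ consist of the first $k$ columns of $U_0$, and let $S$ consist of the top $k$ right singular vectors of $G_t$. The product above is the volume spanned by $G_tV_0$, so

$$s_1\cdots s_k\,|\det(S'V_0)|\le\prod_{a\le k}R_{aa}\le s_1\cdots s_k.$$

The span of $V_0$ is independent of $S$ and has a bounded density. Therefore $\mathbb E\log|\det(S'V_0)|$ is bounded below uniformly in $t$. This proves (17).

Now replace $N$ by the antisymmetric noise $(\Xi-\Xi')/\sqrt2$. The derivation of (13)–(15) is unchanged, and the noise term in (14) vanishes. The limit in (17) becomes $m_k-m_{k-1}$. It is non-increasing in $k$ because singular values are ordered. ∎

Thus the successive directions of the flag (11) capture non-increasing amounts of variance on average, as ordinary principal components do.

### C. Nesting Threshold and Group Privacy of Private PCA

We can now answer the question of Section II. Write $[X\;Z]$ for the data set obtained by appending the records $Z$ to $X$, and recall $\Delta$ from (4).

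**Corollary 2.** *Let $1\le k<l\le d-1$ and let $H$ be symmetric. Then $\mathrm{Bing}_k(B+H)\sqsubseteq\mathrm{Bing}_l(B)$ for every symmetric $B$ if and only if $\operatorname{osc}(H)\le2(l-k)$. Equivalently, $\mathcal M_k([X\;Z])\sqsubseteq\mathcal M_l([\widetilde X\;Z])$ for every data set $Z$ if and only if*

$$l-k\ \ge\ \frac{\epsilon\Delta}{4}. \tag{18}$$

*Proof.* Apply Proposition 1 with $f=\ell_H$ and $g=0$. By (5), $C_{ij}=2u_i'(H-cI)u_j$ for every real $c$. Taking $c$ to be the midpoint of the spectrum gives $\|C\|\le\operatorname{osc}(H)$. Equality holds when $u_1,u_d=(h_+\pm h_-)/\sqrt2$, where $h_\pm$ are orthonormal eigenvectors for the extreme eigenvalues of $H$. This proves the first statement.

For the second, take $H=\frac\epsilon2(XX'-\widetilde X\widetilde X')$. Every positive semidefinite matrix equals $ZZ'$ for some data set $Z$. So $\frac\epsilon2(\widetilde X\widetilde X'+ZZ')$ ranges over all symmetric matrices modulo multiples of $I$. ∎

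The threshold is exact for each choice of $d,k,l,X,\widetilde X$. It also lets us compare two outputs of the same rank, by placing both inside a slightly larger subspace.

**Corollary 3.** *Samples $V\sim\mathrm{Bing}_k(B+H)$ and $\widetilde V\sim\mathrm{Bing}_k(B)$ can be coupled so that, almost surely,*

$$\dim(V\cap\widetilde V)\ge k-\lceil\operatorname{osc}(H)/4\rceil. \tag{19}$$

*In particular, the outputs on $X$ and $\widetilde X$ can be coupled to differ in at most $\lceil\epsilon\Delta/8\rceil$ directions.*

*Proof.* Let $r=\lceil\operatorname{osc}(H)/4\rceil$. If $r=0$ the two laws coincide, and if $k+r\ge d$ any coupling works. Otherwise, Corollary 2 shows that both laws are nested in $\mathrm{Bing}_{k+r}(B+H/2)$. Draw $W$ from this law, and then draw $V$ and $\widetilde V$ from their conditional laws given $W$ in the two couplings. Both lie in $W$, so their intersection has dimension at least $2k-(k+r)$. ∎

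Exchanging one direction changes $\operatorname{tr}(HP)$ by at most $\operatorname{osc}(H)$, however large the ranks of $H$ and $P$ are. This yields the privacy bound.

**Corollary 4.** *For all $1\le k<d$ and all symmetric $B$ and $H$, a sample $P\sim\mathrm{Bing}_k(B)$ satisfies*

$$\operatorname{Var}\operatorname{tr}(HP)\le\frac38\operatorname{osc}(H)^2. \tag{20}$$

*Consequently, for any two data sets and every $\alpha>1$,*

$$D_\alpha\big(\mathcal M_k(X)\,\|\,\mathcal M_k(\widetilde X)\big)\le\frac3{64}\,\alpha\,\epsilon^2\Delta^2. \tag{21}$$

*Proof.* After shifting and scaling $H$, it suffices to bound the variance by $3/8$ when $0\preceq H\preceq I$. Let $h=\operatorname{tr}(HP)$ and $v=\operatorname{Var}h$; we may assume $v>0$. Put $\delta=h-h^*$, where $h^*$ is an independent copy of $h$.

By Corollary 3, samples from $\mathrm{Bing}_k(B+2H)$ and $\mathrm{Bing}_k(B-2H)$ can be coupled to differ in at most one direction. The means of $h$ under these two laws therefore differ by at most one. Since $\delta$ is symmetric, this reads

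$$1\ \ge\ \frac{\mathbb E\,he^{2h}}{\mathbb E\,e^{2h}}-\frac{\mathbb E\,he^{-2h}}{\mathbb E\,e^{-2h}}=\frac{\mathbb E\,\delta\sinh2\delta}{\mathbb E\cosh2\delta}. \tag{22}$$

On the other hand,

$$\delta\sinh2\delta-\cosh2\delta=-1+\sum_{p\ge2}\frac{(p-1)(2\delta)^{2p}}{(2p)!}\ \ge\ -1+\frac23\delta^4+\frac8{45}\delta^6.$$

We have $\mathbb E\delta^2=2v$ and $\mathbb E\delta^4=2\mathbb E(h-\mathbb Eh)^4+6v^2\ge8v^2$. By Cauchy–Schwarz, $\mathbb E\delta^6\ge(\mathbb E\delta^4)^2/\mathbb E\delta^2\ge32v^3$. Thus (22) implies

$$\frac{16}3v^2+\frac{256}{45}v^3\le1.$$

The left side is increasing and equals $21/20$ at $v=3/8$. This proves (20).

For general $H$, let $\kappa(s)=\log\mathbb E\,e^{s\operatorname{tr}(HP)}$. Then $\kappa(0)=0$, and $\kappa''(s)$ is the variance of $\operatorname{tr}(HP)$ under $\mathrm{Bing}_k(B+sH)$. By (20),

$$D_\alpha\big(\mathrm{Bing}_k(B+H)\,\|\,\mathrm{Bing}_k(B)\big)=\frac{\kappa(\alpha)-\alpha\kappa(1)}{\alpha-1}\le\frac\alpha2\sup_s\kappa''(s)\le\frac{3\alpha}{16}\operatorname{osc}(H)^2.$$

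Taking $B=\frac\epsilon2\widetilde X\widetilde X'$ and $H=\frac\epsilon2(XX'-\widetilde X\widetilde X')$ gives (21). ∎

## IV. Examples and Discussions

Exact PCA has no analogue of Corollary 2. Let $B$ be diagonal with strictly decreasing entries, and let $H=\eta(e_1e_d'+e_de_1')$. For every $\eta\ne0$, the top eigenvector of $B+H$ lies in no proper principal subspace of $B$. Yet (18) holds uniformly over the common records $Z$, even when they make the private outputs arbitrarily accurate. The computation leading to (10) explains why. When the eigenvalue gaps are of order $t$, the perturbation rotates a subspace by an angle of order $1/t$. The sampling noise is of order $t^{-1/2}$, so the product of two noise coordinates is just large enough to absorb the rotation.

Taking $\widetilde X$ empty gives a statement about sample size. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $XX'/n$, as in [1]. Then the rank-$k$ output can be realized inside a *uniformly* random subspace of dimension

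$$\min\big\{d,\ k+\lceil n\epsilon(\lambda_1-\lambda_d)/4\rceil\big\}.$$

For every measure of quality that increases with the subspace, the algorithm is therefore stochastically no better than a data-independent projection of this dimension.

To illustrate Corollary 4, delete a group of records $x_1,\dots,x_q$. Then $\Delta\le\|\sum_a x_ax_a'\|$, which can be far smaller than $q$. Take $q=k=d/2$ and let the records be orthonormal. The log-likelihood ratio has range $\epsilon k/2$, so the pure differential privacy parameter for this group is at least $\epsilon k/4$. The general bound $D_\alpha\le\alpha\cdot\text{range}^2/8$ of [5] gives $\alpha\epsilon^2k^2/32$. In contrast, (21) gives $3\alpha\epsilon^2/64$ for every $k$, whatever the remaining data are.

The constants in Corollaries 3 and 4 are not claimed to be optimal, but neither can be improved by much. Let $k=d/2$, let $H$ be a projection of rank $d/2$, and put $h=\operatorname{tr}(HP)-d/4$. Under the uniform law, the standard variance formula, which also underlies [1, Lemma 1], gives

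$$\operatorname{Var}h=\frac{2k(d-k)}{d(d+2)(d-1)}\left(\operatorname{tr}H^2-\frac{(\operatorname{tr}H)^2}d\right)=\frac{d^2}{8(d+2)(d-1)}.$$

This equals $1/8$ at $d=2$ and tends to $1/8$ as $d\to\infty$. So (20) is within a factor of three of the best absolute constant. Scaling $H$ toward zero shows the same for (21).

In the same example, (6) shows that the Laplacian of $h$ is $-2dh$. Integration by parts under $\mathrm{Bing}_k(tH)$ then gives

$$2d\,\mathbb Eh=t\,\mathbb E|\nabla h|^2.$$

The quantity $|\nabla h|^2/d=4\|PHP^\perp\|_F^2/d$ is bounded. Under the uniform law its mean is $2\operatorname{Var}h\to1/4$, and it converges to $1/4$ in probability by concentration of Haar measure. For fixed $t$, Corollary 4 with $\alpha=2$ bounds the density of $\mathrm{Bing}_k(tH)$ in $L^2$ uniformly in $d$, so the same limit holds under that law. Hence $\mathbb Eh\to t/8$. Any coupling of $\mathrm{Bing}_k(tH)$ with the uniform law must then exchange at least $t/8-o(1)$ directions on average. Corollary 3 exchanges at most $\lceil t/4\rceil$.

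Whether $1/8$ is the best constant in (20) remains open. For two different data sets, our coupling comes from an invariant measure of the operator (8), and we do not have a finite construction like (11).

## V. Conclusion

We showed that the subspaces produced by private PCA can be nested across ranks and across data sets, and found the exact number of extra components that this requires. For one data set, the chain is obtained by multiplying independent outputs, and it is the stationary flag of a noisy power method. For two data sets, nesting implies a group privacy guarantee that depends only on the spectral width of the change in $XX'$. The main tools are a coupling of two Langevin diffusions through correlated noise and a matrix form of Burke's theorem.
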